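\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Saddle points on geodesic rectangles]
{Saddle points on geodesic rectangles and converses of
Sion's minimax theorem in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the minimax equality in Hadamard spaces is decided on
products of two geodesic segments. Under weak semicontinuity, and with no
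convexity assumption, a function has a saddle point on every product of
bounded closed convex sets if and only if it has one on every product of
segments. For $C^2$ functions on Hadamard manifolds, this property is
equivalent to a four-point inequality. If the mixed Hessian has rank at
least three on a dense set, it is equivalent to Sion's hypotheses. We also
determine the functions that keep the property under every convex
regularization: they are concave-convex except along segments on which the
two variables do not interact.
\end{abstract}
\maketitle

\section{Introduction}

This paper asks which functions on a product of Hadamard spaces obey the
conclusion of Sion's minimax theorem, and which of them admit resolvents.
We first reduce the minimax equality to products of two segments. We next
characterize the smooth functions satisfying it on all compact convex
subsets. We finally find how much concavity and convexity is needed for
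the subproblems of the proximal point algorithm to be solvable.

Let $f$ be a real function on $X\times Y$, and let $C\subset X$ and
$D\subset Y$. A point $(x_0,y_0)\in C\times D$ is a saddle point of $f$ on
$C\times D$ if
\begin{align}
 f(x,y_0)\leq f(x_0,y_0)\leq f(x_0,y)
\end{align}
for all $(x,y)\in C\times D$. When $X$ and $Y$ are Hadamard spaces, we say
that $f$ has the \emph{hereditary saddle point property} if it has a
saddle point on $C\times D$ for all nonempty bounded closed convex sets
$C$ and $D$. A \emph{rectangle} is the product of a geodesic segment in
$X$ and a geodesic segment in $Y$.

The classical sufficient condition was given by Sion in 1958, and
Komiya~\cite{Komiya} proved it by elementary means in 1988.

\begin{theorem}[Sion~\cite{Sion}]\label{thm:Sion}
Let $X$ and $Y$ be nonempty convex subsets of real Hausdorff topological
vector spaces, with $Y$ compact. Suppose that $f\colon X\times Y\to\R$ is
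upper semicontinuous and quasi-concave in $x$, and lower semicontinuous
and quasi-convex in $y$. Then
\begin{align}\label{eq:minimax}
 \sup_{x\in X}\min_{y\in Y}f(x,y)=\min_{y\in Y}\sup_{x\in X}f(x,y).
\end{align}
\end{theorem}

In 1964, Shapley~\cite{Shapley} found a condition of a different kind: a
real matrix has a saddle point if all its $2\times2$ submatrices have one.
Later, many authors replaced the convexity in Theorem~\ref{thm:Sion} with
connectedness conditions;
see~\cite{GH2,Kindler,KindlerTrost,Konig,Ricceri}. Necessary conditions
for the minimax equality were studied by Forg\'o and
Jo\'o~\cite{ForgoJoo}. In 2000, Greco and Horvath~\cite{GH1} derived
minimax equalities for quasi-concave-convex functions by cutting polytopes
with hyperplanes and pasting the pieces together.

Zhang, Zhang, and Sra~\cite{ZZS} extended Theorem~\ref{thm:Sion} to
geodesic spaces, one of which is compact. Recently, Kohsaka replaced
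compactness with boundedness in Hadamard spaces, and used this to
construct resolvents.

\begin{theorem}[Kohsaka~{\cite[Theorems~3.1 and~5.1]{Kohsaka}}]
\label{thm:Kohsaka}
Let $X$ and $Y$ be Hadamard spaces, and let $f\colon X\times Y\to\R$ be
upper semicontinuous in $x$ and lower semicontinuous in $y$.
\begin{enumerate}
\item[(i)] If $Y$ is bounded and $f$ is quasi-concave in $x$ and
quasi-convex in $y$, then~\eqref{eq:minimax} holds.
\item[(ii)] If $f$ is concave in $x$ and convex in $y$, then the function
\begin{align}\label{eq:prox}
 (x,y)\mapsto f(x,y)-\frac{1}{2\lambda}d(x,\bar x)^2
 +\frac{1}{2\lambda}d(y,\bar y)^2
\end{align}
has exactly one saddle point on $X\times Y$ for each $\lambda>0$ and
$(\bar x,\bar y)\in X\times Y$.
\end{enumerate}
\end{theorem}

The saddle point in~(ii) is the value at $(\bar x,\bar y)$ of the
resolvent of $\lambda f$, on which the proximal point algorithm
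of~\cite{Kohsaka} is based. The convexity hypotheses in both parts pass to
closed convex subsets, and so they yield the hereditary saddle point
property of $f$ and of~\eqref{eq:prox}, respectively. It is natural to ask
what these two conclusions really require, and whether~(ii) has to assume
more than~(i). We give the following answers.
\begin{itemize}
\item Under weak semicontinuity, the hereditary saddle point property is
equivalent to the existence of saddle points on rectangles
(Theorem~\ref{thm:main} and Corollary~\ref{cor:hereditary}). This is a
continuous counterpart of Shapley's theorem. It reduces
Theorems~\ref{thm:Sion} and~\ref{thm:Kohsaka}~(i) to the unit square, and
it also covers functions with disconnected level sets.
\item For $C^2$ functions on Hadamard manifolds, the property is
equivalent to an inequality involving four points. Under a mild
nondegeneracy condition, Sion's hypotheses are necessary for it
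(Theorem~\ref{thm:smooth}).
\item Suppose that geodesics extend to lines and that $f$ is weakly
semicontinuous and continuous on rectangles. Then all the
functions~\eqref{eq:prox} have the property if and only if the concavity
and convexity of $f$ fail only along segments on which the variables do
not interact (Theorem~\ref{thm:resolvent}). In particular, quasi-concavity
and quasi-convexity do not suffice.
\end{itemize}

To the best of our knowledge, these statements are new even in Euclidean
spaces, although there the first can be approached by cutting and pasting
as in~\cite{GH1}. That method is not available in Hadamard spaces. They
have no hyperplanes in general, the closed convex hull of a finite set may
be noncompact~\cite{Goodwin}, a bounded space may have no extreme
points~\cite{Monod}, and the weak topology need not be
Hausdorff~\cite{LP}. We use instead an intersection lemma whose proof
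produces the common point as a circumcenter.

Section~\ref{sec:pre} collects definitions and known facts.
Section~\ref{sec:main} contains the reduction to rectangles.
Section~\ref{sec:smooth} treats smooth functions, and
Section~\ref{sec:resolvent} treats resolvents.

\section{Preliminaries}\label{sec:pre}

All spaces are nonempty, and all metrics are denoted by $d$. We refer
to~\cite{Bacak,BH} for $\CAT(0)$ spaces; an Hadamard space is a complete
one. Two points $x_0,x_1$ of a $\CAT(0)$ space are joined by a unique
segment $[x_0,x_1]$, which is parametrized with constant speed by
$s\mapsto(1-s)x_0\oplus sx_1$ on $[0,1]$. Convexity of sets and
(quasi-)convexity of functions are defined through these segments. The
functions $d(\,\cdot\,,z)$ and $d(\,\cdot\,,z)^2$ are convex. The
\emph{trace} of $f$ on a rectangle $[x_0,x_1]\times[y_0,y_1]$ is the
function on $[0,1]^2$ given by
\begin{align}
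 \varphi(s,t)=f\bigl((1-s)x_0\oplus sx_1,\,(1-t)y_0\oplus ty_1\bigr).
\end{align}

The lower and upper values of $f$ on $C\times D$ are
\begin{align}
 \lv(C\times D)=\sup_{x\in C}\inf_{y\in D}f(x,y),\qquad
 \uv(C\times D)=\inf_{y\in D}\sup_{x\in C}f(x,y).
\end{align}
We always have $\lv\leq\uv$. A saddle point exists if and only if
$\lv=\uv$ and both outer extrema are attained. In this case, the saddle
points are exactly the pairs of points attaining them.

A net $\{y_i\}$ in an Hadamard space $Y$ is $\Delta$-convergent to $p$ if,
for each subnet $\{y_{i_j}\}$, the point $p$ is the unique minimizer of
$z\mapsto\limsup_j d(z,y_{i_j})$. A set is $\Delta$-closed if it contains
the $\Delta$-limits of its nets. A function $h\colon Y\to(-\infty,\infty]$
is $\Delta$-lower semicontinuous if its sublevel sets are $\Delta$-closed,
and then $-h$ is called $\Delta$-upper semicontinuous. We use the
following facts without further mention; see~\cite[Section~2]{Kohsaka} for
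the first two.
\begin{itemize}
\item Closed convex sets are $\Delta$-closed. Hence lower semicontinuous
quasi-convex functions are $\Delta$-lower semicontinuous.
\item A function $h$ is $\Delta$-lower semicontinuous if and only if
$h(p)\leq\liminf_i h(y_i)$ whenever $\{y_i\}$ is $\Delta$-convergent to
$p$. Hence the property is preserved by finite sums and arbitrary suprema.
\item Convergent nets are $\Delta$-convergent. In a compact Hadamard space
the converse holds, as one sees by passing to convergent subnets.
\item If $D\subset Y$ is nonempty, bounded, closed, and convex, then the
metric projection $P$ onto $D$ satisfies
$d(z,y)^2\geq d(z,Pz)^2+d(Pz,y)^2$ for $y\in D$. Hence
$\Delta$-convergence in $D$ implies $\Delta$-convergence in $Y$, and
$\Delta$-semicontinuity is preserved by restriction to $D$.
\end{itemize}

We also need the following results.

\begin{lemma}[{\cite[Lemma~3.3]{KimuraKishi}}]\label{lem:compact}
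In a bounded Hadamard space, every family of $\Delta$-closed sets with the
finite intersection property has a common point.
\end{lemma}

Applying this to sublevel sets, we see that a $\Delta$-lower
semicontinuous function on a bounded Hadamard space attains its minimum on
each nonempty closed convex set.

\begin{lemma}[{\cite[Proposition~II.2.7]{BH}}]\label{lem:center}
If $D$ is a nonempty bounded subset of an Hadamard space, then
$z\mapsto\sup_{y\in D}d(z,y)$ has a unique minimizer, called the
circumcenter of $D$.
\end{lemma}

\begin{theorem}[Morse--Sard; see~\cite{Sard}]\label{thm:Sard}
The critical values of a real $C^n$ function on an open subset of $\R^n$
form a set of measure zero.
\end{theorem}

\section{A minimax theorem without convexity in Hadamard spaces}
\label{sec:main}

In this section, we show that the minimax equality can be tested on
rectangles.

\begin{theorem}\label{thm:main}
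Let $X$ be a $\CAT(0)$ space, $Y$ a bounded Hadamard space, and
$f\colon X\times Y\to\R$ a function such that
\begin{enumerate}
\item[(i)] $f(\,\cdot\,,y)$ is upper semicontinuous on every segment for
each $y\in Y$;
\item[(ii)] $f(x,\cdot\,)$ is $\Delta$-lower semicontinuous for each
$x\in X$;
\item[(iii)] $f$ has a saddle point on every rectangle.
\end{enumerate}
Then the minimax equality~\eqref{eq:minimax} holds.
\end{theorem}

\begin{remark}
A function as in Theorem~\ref{thm:Kohsaka}~(i) satisfies (i) and~(ii). It
satisfies~(iii) by Theorem~\ref{thm:Sion} on the unit square. Thus
Theorem~\ref{thm:main} contains that result.

Metric continuity cannot replace~(ii). Let $X=Y$ be the closed unit ball
of $\ell^2$, with the standard basis $\{e_n\}$, and set
\begin{align}
 h(x)=\sum_{n=1}^{\infty}n\max\{0,1-2\lVert x-e_n\rVert\},\qquad
 f(x,y)=\tanh\bigl(h(x)-h(y)\bigr).
\end{align}
Then $f$ is continuous, and a pair of maximizers of $h$ on the two sides
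of a rectangle is a saddle point on it. However, $\lv(X\times Y)=-1$ and
$\uv(X\times Y)=1$.
\end{remark}

The proof rests on the following lemma, in which the sets need not be
convex. The use of a minimal closed convex set is modeled on Kirk's proof
of his fixed point theorem~\cite{Kirk}.

\begin{lemma}\label{lem:intersection}
Let $Y$ be a bounded Hadamard space and $\mathcal A$ a nonempty family of
nonempty $\Delta$-closed subsets of $Y$. Suppose that every closed convex
set which meets all members of $\mathcal A$ also meets $A\cap A'$ for all
$A,A'\in\mathcal A$. Then the members of $\mathcal A$ have a common point.
\end{lemma}

\begin{proof}
Consider the closed convex sets which meet all members of $\mathcal A$.
The space $Y$ is one of them. By Lemma~\ref{lem:compact}, so is the
intersection of any chain of them. Zorn's lemma therefore gives a minimal
such set $D$. For a bounded continuous convex function $g\colon Y\to\R$,
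put $M(g)=\sup_{y\in D}g(y)$.

If $\varepsilon>0$, then $\{y\in D:g(y)\leq M(g)-\varepsilon\}$ is a
proper closed convex subset of $D$. By minimality, it misses some
$A(g,\varepsilon)\in\mathcal A$. In other words,
\begin{align}\label{eq:near-sup}
 g>M(g)-\varepsilon\quad\text{on }D\cap A(g,\varepsilon).
\end{align}
For two such functions $g$ and $h$, the set
$D\cap A(g,\varepsilon)\cap A(h,\varepsilon)$ is nonempty by assumption.
Hence $M(g+h)>M(g)+M(h)-2\varepsilon$. Since $M$ is subadditive, we obtain
\begin{align}\label{eq:additive}
 M(g+h)=M(g)+M(h).
\end{align}

Put $\rho(z)=M\bigl(d(z,\cdot\,)\bigr)$ for $z\in Y$. By
Lemma~\ref{lem:center}, $\rho$ has a unique minimizer $p$. We show that
$p$ belongs to any given $A\in\mathcal A$. For a nonempty finite set
$F\subset Y$ and $\varepsilon>0$, put $g_F=\sum_{z\in F}d(z,\cdot\,)$ and
choose
\begin{align}
 y_{F,\varepsilon}\in D\cap A\cap A(g_F,\varepsilon).
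\end{align}
It follows from~\eqref{eq:near-sup} and~\eqref{eq:additive} that
\begin{align}
 \sum_{z\in F}\bigl(\rho(z)-d(z,y_{F,\varepsilon})\bigr)<\varepsilon,
\end{align}
and every summand is nonnegative. Direct the pairs $(F,\varepsilon)$ by
letting $F$ increase and $\varepsilon$ decrease. Then
$d(z,y_{F,\varepsilon})\to\rho(z)$ for each $z\in Y$, and the same holds
along every subnet. Thus $\{y_{F,\varepsilon}\}$ is $\Delta$-convergent to
$p$. Since $A$ is $\Delta$-closed, we have $p\in A$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:main}]
Both minima in~\eqref{eq:minimax} are attained by~(ii). Put
$\alpha=\sup_x\min_y f(x,y)$. We may assume that $\alpha<\infty$. The sets
\begin{align}
 A_x=\{y\in Y:f(x,y)\leq\alpha\}\qquad(x\in X)
\end{align}
are nonempty and $\Delta$-closed, and it suffices to show that they have a
common point. We verify the hypothesis of Lemma~\ref{lem:intersection}.

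Let $D$ be a closed convex set meeting every $A_x$, and suppose that
$D\cap A_{x_1}\cap A_{x_2}$ is empty for some $x_1,x_2\in X$. Then
\begin{align}
 \beta=\min_{y\in D}\max\{f(x_1,y),f(x_2,y)\}>\alpha.
\end{align}
The sets
\begin{align}
 B_y=\{x\in[x_1,x_2]:f(x,y)\geq\beta\}\qquad(y\in D)
\end{align}
are nonempty closed subsets of the compact Hadamard space $[x_1,x_2]$.

Let $I$ be a subsegment of $[x_1,x_2]$ meeting every $B_y$, and let
$y_1,y_2\in D$. By~(iii), $f$ has a saddle point $(x_0,y_0)$ on
$I\times[y_1,y_2]$. Since $y_0\in D$, the segment $I$ meets $B_{y_0}$.
Hence
\begin{align}
 f(x_0,y_j)\geq f(x_0,y_0)=\max_{x\in I}f(x,y_0)\geq\beta\qquad(j=1,2),
\end{align}
and so $I$ meets $B_{y_1}\cap B_{y_2}$. Lemma~\ref{lem:intersection},
applied in $[x_1,x_2]$, now gives a point $x$ with $f(x,y)\geq\beta>\alpha$
for all $y\in D$. This is impossible, because $D$ meets $A_x$. Therefore
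the family $\{A_x\}$ satisfies the hypothesis of
Lemma~\ref{lem:intersection}.
\end{proof}

\begin{corollary}\label{cor:hereditary}
Let $X$ and $Y$ be Hadamard spaces, and let $f\colon X\times Y\to\R$ be
$\Delta$-upper semicontinuous in $x$ and $\Delta$-lower semicontinuous in
$y$. Then $f$ has the hereditary saddle point property if and only if it
has a saddle point on every rectangle.
\end{corollary}

\begin{proof}
Only the if part needs proof. Let $C$ and $D$ be nonempty bounded closed
convex sets. Theorem~\ref{thm:main} gives the minimax equality on
$C\times D$. The supremum on its left-hand side is attained, since
$x\mapsto\min_{y\in D}f(x,y)$ is $\Delta$-upper semicontinuous.
\end{proof}

The same principle holds in Sion's original setting.

\begin{corollary}
Theorem~\ref{thm:Sion} remains true if quasi-concavity and quasi-convexity
are replaced by the existence of a saddle point on every product of two
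line segments.
\end{corollary}

\begin{proof}
Let $\alpha<\min_y\sup_x f(x,y)$. Since $Y$ is compact, there is a
polytope $P\subset X$ with $\alpha\leq\uv(P\times Y)$. Equip the linear
spans of $P$ and $Y$ with arbitrary inner products. Then $P$ is a compact
Hadamard space with its original topology, and $Y$ is a $\CAT(0)$ space
with its original segments. Applying Theorem~\ref{thm:main} to
$(y,x)\mapsto-f(x,y)$ on $Y\times P$, we obtain
$\alpha\leq\uv(P\times Y)=\lv(P\times Y)\leq\lv(X\times Y)$.
\end{proof}

\section{Smooth saddle functions on Hadamard manifolds}\label{sec:smooth}

In this section, we make the condition on rectangles explicit for smooth
functions and prove a converse of Sion's theorem.

Let $X$ and $Y$ be open convex subsets of finite dimensional Hadamard
manifolds, and let $f$ be a $C^2$ function on $X\times Y$. We write
$\partial_xf$ and $\partial_yf$ for its partial differentials. The mixed
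Hessian $\partial_x\partial_yf(x,y)$ is a bilinear form on
$T_xX\times T_yY$. We call $(x,y)$ a \emph{twisted point} if there are
$u\in T_xX$ and $w\in T_yY$ such that
\begin{align}\label{eq:twist}
 \partial_xf(x,y)u=0,\qquad\partial_yf(x,y)w=0,\qquad
 \partial_x\partial_yf(x,y)(u,w)\neq0.
\end{align}
Restricting each argument of a bilinear form to a hyperplane lowers its
rank by at most two in total. Hence every point at which the mixed Hessian
has rank at least three is twisted.

\begin{theorem}\label{thm:smooth}
For $X$, $Y$, and $f$ as above, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ has a saddle point on every product of nonempty compact
convex sets;
\item[(ii)] for all $x_1,x_2\in X$ and $y_1,y_2\in Y$,
\begin{align}\label{eq:four}
 \min_{y\in[y_1,y_2]}\max_{i=1,2}f(x_i,y)
 \leq\max_{x\in[x_1,x_2]}\min_{j=1,2}f(x,y_j).
\end{align}
\end{enumerate}
If the twisted points are dense in $X\times Y$, then these are also
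equivalent to
\begin{enumerate}
\item[(iii)] $f$ is quasi-concave in $x$ and quasi-convex in $y$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a real analytic function on a product of open convex sets in Euclidean
spaces, the twisted points are dense as soon as the mixed Hessian has rank
at least three at one point. The number three cannot be lowered. Let
\begin{align}
 f(x,y)=\frac{a(x)+b(y)}{c(x)+e(y)},
\end{align}
where $a,b,c,e$ are continuous and $c,e$ are positive. For nonempty
compact sets $C$ and $D$, the continuous function
$\gamma\mapsto\max_C(a-\gamma c)+\min_D(b-\gamma e)$ has a zero $\gamma$.
If $x_0$ and $y_0$ attain these two extrema, then
$f(x,y_0)\leq\gamma\leq f(x_0,y)$ on $C\times D$. Thus the function
$(\sin\xi_1+\sin\eta_1)/(\exp\xi_2+\exp\eta_2)$ of
$(\xi,\eta)\in\R^2\times\R^2$ satisfies~(i). It does not satisfy~(iii),
and its mixed Hessian has rank two at the origin.
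\end{remark}

\begin{lemma}\label{lem:four}
Let $\varphi$ be a $C^2$ function on a neighborhood of $[0,1]^2$ which
satisfies~\eqref{eq:four} on $[0,1]^2$. Then $\varphi$ has a saddle point
on $[0,1]^2$.
\end{lemma}

\begin{proof}
Suppose that $\lv([0,1]^2)<\uv([0,1]^2)$. By Theorem~\ref{thm:Sard}, we
can choose a regular value $\gamma$ of $\varphi$ strictly between these
numbers which differs from $\lv(Q)$ and $\uv(Q)$ for every product $Q$ of
two closed dyadic subintervals of $[0,1]$. Call such a product \emph{bad}
if $\lv(Q)<\gamma<\uv(Q)$.

Let $I\times J$ be bad, and let $I_1,I_2$ and $J_1,J_2$ be the halves of
$I$ and $J$. We claim that one of the four sets $I_k\times J$ and
$I\times J_k$ is bad. We have $\lv(I_k\times J)<\gamma<\uv(I\times J_k)$
for $k=1,2$. If the claim fails, then
$\uv(I_k\times J)<\gamma<\lv(I\times J_k)$ for $k=1,2$. So there are
$t_k\in J$ and $s_k\in I$ with $\varphi(\,\cdot\,,t_k)<\gamma$ on $I_k$
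and $\varphi(s_k,\cdot\,)>\gamma$ on $J_k$. Then
\begin{align}
 \min_{k=1,2}\varphi(s,t_k)<\gamma<\max_{k=1,2}\varphi(s_k,t)
\end{align}
for all $(s,t)\in I\times J$, contrary to~\eqref{eq:four}.

We thus obtain bad sets $Q_1\supset Q_2\supset\cdots$, each of which is a
half of the preceding one. Suppose that the first factor equals a fixed
interval $I$ for all $n\geq N$. Then the second factors shrink to a point
$t_0$, and
\begin{align}
 \gamma<\uv(Q_N)\leq\max_{s\in I}\varphi(s,t_0)
 =\lim_{n\to\infty}\lv(Q_n)\leq\gamma,
\end{align}
which is absurd. By symmetry, the second factor is not eventually constant
either. Hence $Q_n$ shrinks to a point, and $\varphi=\gamma$ there.

Since $\gamma$ is regular, one partial derivative of $\varphi$ has
constant sign on $Q_n$ for large $n$. If it is $\partial_s\varphi$, then
one endpoint $s_0$ of the first factor maximizes $\varphi(\,\cdot\,,t)$
for every $t$ in the second factor. Together with a minimizer of
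$\varphi(s_0,\cdot\,)$, it forms a saddle point on $Q_n$. The other case
is symmetric. This contradicts the badness of $Q_n$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:smooth}]
The value of $f$ at a saddle point on $[x_1,x_2]\times[y_1,y_2]$ lies
between the two sides of~\eqref{eq:four}. Thus (i) implies~(ii). Each
of~(ii) and~(iii) gives a saddle point on every rectangle, by applying
Lemma~\ref{lem:four} or Theorem~\ref{thm:Sion} to the trace. Hence each of
them implies~(i), by Corollary~\ref{cor:hereditary} applied to compact
convex sets.

Now assume~(i), and assume that the twisted points are dense. By symmetry,
it suffices to prove quasi-concavity in $x$. Call $(x_1,x_2,y)$ a
\emph{well} if $g(s)=f\bigl((1-s)x_1\oplus sx_2,y\bigr)$ satisfies
\begin{align}
 g(0)=g(1),\qquad g'(0)<0<g'(1),\qquad g<g(0)\ \text{on }(0,1).
\end{align}
Suppose that some $f(\,\cdot\,,y)$ is not quasi-concave. On some segment,
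it takes a value smaller than its values at both ends. Cutting this
segment at an intermediate regular value of the restriction, we obtain a
well.

Geodesics depend smoothly on their endpoints. Hence every triple
$(x_1',x_2',y')$ which is close to a well $(x_1,x_2,y)$ and satisfies
$f(x_1',y')=f(x_2',y')$ is again a well. Since $\partial_xf(x_2,y)\neq0$,
the implicit function theorem shows that every $(x_1',y')$ near $(x_1,y)$
can be completed to a nearby well. The same holds with $x_1$ and $x_2$
interchanged.

The open set where $\partial_yf\neq0$ is dense, since the mixed Hessian
vanishes on any open set where $\partial_yf=0$. Perturbing first $(x_2,y)$
and then $(x_1,y)$, we may therefore assume that
\begin{align}
 \partial_yf(x_1,y)\neq0,\qquad\partial_yf(x_2,y)\neq0,
\end{align}
and that $(x_1,y)$ is twisted.

Put $\alpha=f(x_1,y)$, and take $u$ and $w$ as in~\eqref{eq:twist} at
$(x_1,y)$. Since $\partial_xf(x_1,y)\neq0$, there is a $C^1$ curve $c$
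with $c(0)=x_1$, $c'(0)=u$, and $f(c(\tau),y)=\alpha$. The triple
$(c(\tau),x_2,y)$ is a well for small $\tau$. The covectors
$\xi(\tau)=\partial_yf(c(\tau),y)$ satisfy $\xi(0)\neq0$, $\xi(0)w=0$, and
$\xi(\tau)w\neq0$ for small $\tau\neq0$. Hence $\xi(0)$ and $\xi(\tau)$
are linearly independent, and one of them is independent of
$\partial_yf(x_2,y)$. Replacing $x_1$ with $c(\tau)$ if necessary, we find
$v\in T_yY$ with
\begin{align}
 \partial_yf(x_1,y)v>0>\partial_yf(x_2,y)v.
\end{align}

Let $J=\{\exp_y(\tau v):\abs{\tau}\leq\varepsilon\}$ with $\varepsilon>0$
small. Then $\max_i f(x_i,\cdot\,)\geq\alpha$ on $J$. On the other hand,
$\min_Jf(x,\cdot\,)<\alpha$ for every $x\in[x_1,x_2]$. For $x=x_1,x_2$
this follows from the choice of $v$, and for the other points it follows
from $f(x,y)<\alpha$. Thus $f$ has no saddle point on $[x_1,x_2]\times J$,
contrary to~(i).
\end{proof}

\section{The existence of resolvents in Hadamard spaces}
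\label{sec:resolvent}

In this section, we determine when the regularized
functions~\eqref{eq:prox} have the hereditary saddle point property.

\begin{definition}
A segment $[x_0,x_1]$ is a \emph{valley} of a real function $u$ if
\begin{align}
 u\bigl((1-s)x_0\oplus sx_1\bigr)<(1-s)u(x_0)+su(x_1)
\end{align}
for all $s\in(0,1)$. Given $f\colon X\times Y\to\R$, a segment
$I\subset X$ is \emph{neutral} if $f(x,\cdot\,)-f(x',\cdot\,)$ is constant
on $Y$ for all $x,x'\in I$. Neutral segments in $Y$ are defined
symmetrically. We say that $f$ is \emph{essentially concave-convex} if all
valleys of the functions $f(\,\cdot\,,y)$ and $-f(x,\cdot\,)$ are neutral.
\end{definition}

A function which is continuous on segments is concave if and only if it
has no valley. For a valley $[a,b]$ of a function $u$ of one real
variable, the affine function which agrees with $u$ at $a$ and $b$ is
called its \emph{chord}. The slope of the chord is called the \emph{slope}
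of the valley.

\begin{theorem}\label{thm:resolvent}
Let $X$ and $Y$ be Hadamard spaces. Let $f\colon X\times Y\to\R$ be
$\Delta$-upper semicontinuous in $x$, $\Delta$-lower semicontinuous in
$y$, and continuous on every rectangle. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is essentially concave-convex;
\item[(ii)] $f(x,y)-g(x)+h(y)$ has the hereditary saddle point property
for all continuous convex functions $g\colon X\to\R$ and
$h\colon Y\to\R$.
\end{enumerate}
If every nondegenerate segment in $X$ and in $Y$ lies in a geodesic line,
then these are also equivalent to
\begin{enumerate}
\item[(iii)] the function~\eqref{eq:prox} has the hereditary saddle point
property for all $\lambda>0$ and $(\bar x,\bar y)\in X\times Y$.
\end{enumerate}
\end{theorem}

\begin{remark}
The functions in Theorem~\ref{thm:Kohsaka}~(ii) satisfy the standing
assumptions. Indeed, their traces are separately continuous. Bounding them
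by chords in $t$ gives joint upper semicontinuity, and bounding them by
chords in $s$ gives joint lower semicontinuity.

Besides concave-convex functions and functions of the form $a(x)+b(y)$,
condition~(i) admits mixtures of the two. Let $c\neq0$ be a $C^2$ function
on $\R$ which vanishes on $[-1,1]$ and satisfies $\abs{c}\leq1$ and
$\abs{c''}\leq1$, and set
\begin{align}
 f(x,y)=c(x)\sin y+y^2-(\abs{x}-1)^2.
\end{align}
This function is convex in $y$ and is not quasi-concave in $x$. Outside
$(-1,1)$, the function $f(\,\cdot\,,y)$ agrees with its concave majorant
$c(x)\sin y+y^2-\max\{\abs{x}-1,0\}^2$. So its valleys lie in $[-1,1]$,
and they are neutral.
\end{remark}

We first prove the sufficiency of~(i) on the unit square.

\begin{lemma}\label{lem:sufficient}
Every continuous essentially concave-convex function $\varphi$ on
$[0,1]^2$ has a saddle point.
\end{lemma}

\begin{proof}
The least concave majorant of $\varphi(\,\cdot\,,t)$ is continuous, and it
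is obtained by replacing $\varphi(\,\cdot\,,t)$ with its chord on each
maximal valley. Since the valleys are neutral, they do not depend on $t$.
Hence the majorant has the form $\varphi(s,t)+\mu(s)$ with a continuous
function $\mu\geq0$. Likewise, the greatest convex minorant of
$\varphi(s,\cdot\,)$ is $\varphi(s,t)-\nu(t)$ with a continuous function
$\nu\geq0$. Then
\begin{align}
 k(s,t)=\varphi(s,t)+\mu(s)-\nu(t)
\end{align}
is continuous, concave in $s$, and convex in $t$. It has a saddle point
$(s_0,t_0)$ by Theorem~\ref{thm:Sion}.

If $\mu(s_0)>0$, then $s_0$ is interior to a maximal valley $[a,b]$. On
this valley, $k(\,\cdot\,,t)$ is affine with a slope independent of $t$.
The slope is zero because $s_0$ maximizes $k(\,\cdot\,,t_0)$. Hence
$k(a,\cdot\,)=k(s_0,\cdot\,)$, and we can replace $s_0$ with $a$. So we
may assume that $\mu(s_0)=0$ and, in the same way, that $\nu(t_0)=0$. Then
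\begin{align}
 \varphi(s,t_0)\leq k(s,t_0)\leq k(s_0,t)\leq\varphi(s_0,t)
\end{align}
for all $s$ and $t$. Thus $(s_0,t_0)$ is a saddle point of $\varphi$.
\end{proof}

For the converse, call a continuous function $\varphi$ on $[0,1]^2$
\emph{stable} if $\varphi(s,t)-ps-qt$ has a saddle point on every
rectangle in $[0,1]^2$ for all $p,q\in\R$. The next lemma uses the
monotonicity of saddle points under linear perturbations, which goes back
to Rockafellar~\cite{Rockafellar} in the concave-convex case.

\begin{lemma}\label{lem:tie}
Let $\varphi$ be stable, let $0\leq a<m<b\leq1$, and put
\begin{align}
 \ell(t)=\max_{s\in[a,m]}\varphi(s,t),\qquad
 r(t)=\max_{s\in[m,b]}\varphi(s,t).
\end{align}
Let $N\subset[0,1]$ be an interval on which
$\varphi(m,\cdot\,)<\max\{\ell,r\}$. Then $\ell-r$ is positive on $N$,
negative on $N$, or identically zero on $N$.
\end{lemma}

\begin{proof}
It suffices to show that the zero set of $\ell-r$ is open in $N$. Let
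$t_0\in N$ satisfy $\ell(t_0)=r(t_0)=c$. Choose $\delta,\eta>0$ such that
$[m-\delta,m+\delta]\subset(a,b)$ and $\varphi(\,\cdot\,,t_0)\leq c-\eta$
on $[m-\delta,m+\delta]$. Put $I^-=[a,m-\delta]$ and $I^+=[m+\delta,b]$.
For a continuous function $\psi$ on $[a,b]$ and $p\in\R$, set
\begin{align}
 E(\psi,p)=\max_{s\in I^-}\{\psi(s)-ps\}-\max_{s\in I^+}\{\psi(s)-ps\}.
\end{align}
This is continuous in $p$, and $E(\psi,p')-E(\psi,p)\geq2\delta(p'-p)$ for
$p'>p$. Hence $E(\psi,\cdot\,)$ has exactly one zero. For
$\psi=\varphi(\,\cdot\,,t_0)$, this zero is $p=0$.

Define $\varepsilon>0$ by $\varepsilon+\varepsilon/\delta=\eta/2$. Let
$t_1\in N$ be so close to $t_0$ that
$\abs{\varphi(s,t)-\varphi(s,t_0)}\leq\varepsilon$ for all $s$ and for all
$t$ in the closed interval $J$ between $t_0$ and $t_1$. For $q\in\R$, put
\begin{align}
 \psi_q(s)=\min_{t\in J}\{\varphi(s,t)-qt\}+\max_{t\in J}qt,
\end{align}
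and let $p(q)$ be the zero of $E(\psi_q,\cdot\,)$. Since
$\abs{\psi_q-\varphi(\,\cdot\,,t_0)}\leq\varepsilon$, we have
$\abs{E(\psi_q,0)}\leq2\varepsilon$ and $\abs{p(q)}\leq\varepsilon/\delta$.
Hence $\psi_q(s)-p(q)s$ differs from $\varphi(s,t_0)$ by at most $\eta/2$.
It therefore attains its maximum over $[a,b]$ both at a point
$s^-(q)\in I^-$ and at a point $s^+(q)\in I^+$. By stability, there is
$t(q)\in J$ such that both pairs $(s^{\pm}(q),t(q))$ are saddle points of
$\varphi(s,t)-p(q)s-qt$ on $[a,b]\times J$.

If $(s,t)$ and $(s',t')$ are saddle points on $[a,b]\times J$ for the
parameters $(p,q)$ and $(p',q')$, respectively, then
\begin{align}
 \begin{split}
 \varphi(s',t)-ps'-qt&\leq\varphi(s,t')-ps-qt',\\
 \varphi(s,t')-p's-q't'&\leq\varphi(s',t)-p's'-q't.
 \end{split}
\end{align}
Adding these gives $(p-p')(s-s')\leq(q-q')(t-t')$. We are free to choose
$s$ among $s^{\pm}(q)$ and $s'$ among $s^{\pm}(q')$. Consequently,
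\begin{align}
 2\delta\abs{p(q)-p(q')}\leq(q-q')\bigl(t(q)-t(q')\bigr).
\end{align}
Let $q'<q$, divide $[q',q]$ into $n$ equal parts, and sum this inequality
over the parts. The right-hand sides telescope, and we get
$2\delta\abs{p(q)-p(q')}\leq(q-q')/n$. Hence $p(q)$ is a constant $p_0$.

As $q\to\infty$ and as $q\to-\infty$, the function $\psi_q$ converges
uniformly to $\varphi(\,\cdot\,,\max J)$ and to $\varphi(\,\cdot\,,\min J)$,
respectively. Thus $E(\varphi(\,\cdot\,,t_i),p_0)=0$ for $i=0,1$. The case
$i=0$ gives $p_0=0$. Since $\varepsilon<\eta/2$, the case $i=1$ then gives
$\ell(t_1)=r(t_1)$.
\end{proof}

\begin{lemma}\label{lem:persist}
Let $\varphi$ be stable, and let $T(a,b,p)$ be the set of $t\in[0,1]$ for
which $[a,b]$ is a valley of $\varphi(\,\cdot\,,t)$ with slope $p$. This
set is open in $[0,1]$. If $t$ lies in its closure but not in the set
itself, then $\varphi(\,\cdot\,,t)$ is affine on $[a,b]$ with slope $p$.
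\end{lemma}

\begin{proof}
Subtracting $ps$, we may assume that $p=0$. Write $T=T(a,b,0)$. Let
$t_1\in\overline T$ be such that $\varphi(\,\cdot\,,t_1)$ is not constant
on $[a,b]$. Both assertions follow if we show that $t_1$ is interior to
$T$.

There are $m\in(a,b)$ and a relatively open interval $N\ni t_1$ on which
$\varphi(m,\cdot\,)<\max\{\ell,r\}$, in the notation of
Lemma~\ref{lem:tie}. Choose $t_2\in N\cap T$. Since $\ell(t_2)=r(t_2)$,
that lemma gives $\ell=r>\varphi(m,\cdot\,)$ on $N$.

Next let $a'\in(a,m)$. The inequality
$\max_{s\in[a',m]}\varphi(s,t)<r(t)$ holds at $t=t_2$. By
Lemma~\ref{lem:tie} applied to $a'<m<b$, it holds for all $t\in N$.
Similarly, $\max_{s\in[m,b']}\varphi(s,t)<\ell(t)$ for $b'\in(m,b)$ and
$t\in N$. Thus, for $t\in N$, we have $\varphi(\,\cdot\,,t)<\ell(t)=r(t)$
on $(a,b)$. It follows that $\varphi(a,t)=\varphi(b,t)=\ell(t)$, and so
$N\subset T$.
\end{proof}

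\begin{lemma}\label{lem:pivot}
Let $u$ and $e$ be continuous functions on $[0,1]$ with $u(0)=u(1)=0$ and
$u<0$ on $(0,1)$. Let $V$ be a valley of $u$. Suppose that $e$ takes equal
values at the two ends of each valley of $u$ containing $V$. Then $e$
takes the value $e(0)$ at the ends of $V$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the value of $e$ at the ends of $V$. Consider the valleys
which contain $V$ and at whose ends $e=\kappa$. If $W\subset W'$ are
valleys, then the chord of $W'$ is at least the chord of $W$ on $W$. Hence
the closure of the union of a chain of the valleys under consideration is
again one of them. By Zorn's lemma, there is a maximal one $[a,b]$. It
suffices to show that $[a,b]=[0,1]$.

Otherwise, its chord $L$ is negative at $a$ or $b$, and hence at $0$ or
$1$. By symmetry, assume that $L(1)<0$. Then $b<1$. Let $L'$ be the affine
function with $L'(a)=u(a)$ and $L'(1)=0$. We have $L'>L\geq u$ on $(a,b]$.
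If $b'$ is the first point of $(b,1]$ at which $L'=u$, then $[a,b']$ is a
valley, and $e(b')=e(a)=\kappa$. This contradicts maximality.
\end{proof}

\begin{lemma}\label{lem:neutral}
If $\varphi$ is stable and $[0,1]$ is a valley of $\varphi(\,\cdot\,,0)$,
then the function $u_t=\varphi(\,\cdot\,,t)-\varphi(0,t)$ does not depend
on $t\in[0,1]$.
\end{lemma}

\begin{proof}
We may assume that the valley has slope zero. Let $T$ be the component of
$T(0,1,0)$ containing $0$. It is open in $[0,1]$ by
Lemma~\ref{lem:persist}. If $u_t=u_0$ for all $t\in T$, then $T$ is also
closed, and we are done.

So suppose that $u_{t_0}(m)<u_{t_1}(m)=z$ for some $t_0,t_1\in T$ and
$m\in(0,1)$. Note that $z<0$. Let $N$ be the interval between $t_0$ and
$t_1$, including $t_0$ and excluding $t_1$. Moving $t_1$ towards $t_0$, we
may assume that
\begin{align}\label{eq:below}
 u_t(m)<z\qquad(t\in N).
\end{align}
Fix $p$ with $\abs{p}<\abs{z}$, and put $L(s)=z+p(s-m)$. Then $L$ is
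negative at $0$ and $1$. Hence the closure $V=[a,b]$ of the component of
$\{u_{t_0}<L\}$ containing $m$ is a valley of $u_{t_0}$ with chord $L$.

Let $\tau$ be the point of $N$ nearest to $t_0$ at which $u_\tau$ is
affine on $V$, and put $\tau=t_1$ if there is no such point. For $t$
strictly between $t_0$ and $\tau$, the function $u_t$ is not affine on any
interval containing $V$. By Lemma~\ref{lem:persist} and connectedness,
every valley $W\supset V$ of $u_{t_0}$ is then a valley of $u_t$ with the
same slope. Letting $t\to\tau$, we see that $e=u_\tau-u_{t_0}$ takes equal
values at the ends of each such $W$. Since $e(0)=0$, Lemma~\ref{lem:pivot}
yields
\begin{align}
 u_\tau(a)=L(a),\qquad u_\tau(b)=L(b).
\end{align}

If $\tau\in N$, then $u_\tau=L$ on $V$, which contradicts~\eqref{eq:below}.
Hence $\tau=t_1$. Now $u_{t_1}$ agrees with $L$ at $a$, $m$, and $b$. So
$t_1$ does not belong to $T(a,b,p)$, although it belongs to the closure of
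this set. By Lemma~\ref{lem:persist}, $u_{t_1}$ is affine with slope $p$
near $m$. This cannot hold for every $p$ with $\abs{p}<\abs{z}$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:resolvent}]
We first show that (i) implies~(ii). Put $F(x,y)=f(x,y)-g(x)+h(y)$. Since
$g$ and $h$ are convex, every valley of $F(\,\cdot\,,y)$ or of
$-F(x,\cdot\,)$ is a valley of $f(\,\cdot\,,y)$ or of $-f(x,\cdot\,)$,
respectively. Moreover, $F$ and $f$ have the same neutral segments. Hence
$F$ and all its traces are essentially concave-convex. By
Lemma~\ref{lem:sufficient}, $F$ has a saddle point on every rectangle.
Since $F$ inherits the $\Delta$-semicontinuity of $f$,
Corollary~\ref{cor:hereditary} gives~(ii). Clearly, (ii) implies~(iii).

We next prove the converse implications. Let $[x_0,x_1]$ be a valley of
$f(\,\cdot\,,y_0)$, let $y_1\neq y_0$, and let $\varphi$ be the trace of
$f$ on $[x_0,x_1]\times[y_0,y_1]$. Put $l=d(x_0,x_1)$ and $k=d(y_0,y_1)$.
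We claim that $\varphi$ is stable.

Assume~(ii). On $[x_0,x_1]$, the convex functions $d(\,\cdot\,,x_0)/l$ and
$d(\,\cdot\,,x_1)/l-1$ equal $s$ and $-s$. Thus every linear function of
$s$ is the restriction of a continuous convex function on $X$. The same
holds for $t$, and the claim follows.

Assume instead~(iii) and the extension of segments to lines. Extend the
parametrizations of the two segments to geodesic lines
$\sigma\colon\R\to X$ and $\omega\colon\R\to Y$ with speeds $l$ and $k$.
Given $p,q\in\R$, take $\bar x=\sigma(-\lambda p/l^2)$ and
$\bar y=\omega(\lambda q/k^2)$. Up to an additive constant, the trace
of~\eqref{eq:prox} is
\begin{align}
 \varphi(s,t)-ps-qt-\frac{l^2s^2-k^2t^2}{2\lambda}.
\end{align}
The equality $\lv=\uv$ on a rectangle is preserved under uniform limits.
Letting $\lambda\to\infty$, we again obtain the claim.

By Lemma~\ref{lem:neutral}, we have
$f(x,y_1)-f(x_0,y_1)=f(x,y_0)-f(x_0,y_0)$ for all $x\in[x_0,x_1]$. Since
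$y_1$ is arbitrary, $[x_0,x_1]$ is neutral. The same argument for
$(y,x)\mapsto-f(x,y)$ shows that the valleys of $-f(x,\cdot\,)$ are
neutral. Thus (i) holds.
\end{proof}

When no nondegenerate segment is neutral, an essentially concave-convex
function has no valleys in either variable. This gives the following
converse to the construction of resolvents in
Theorem~\ref{thm:Kohsaka}~(ii).

\begin{corollary}
Let $X$, $Y$, and $f$ be as in Theorem~\ref{thm:resolvent}, and suppose
that every nondegenerate segment in $X$ and in $Y$ lies in a geodesic
line. Suppose also that $f(x,\cdot\,)-f(x',\cdot\,)$ and
$f(\,\cdot\,,y)-f(\,\cdot\,,y')$ are nonconstant whenever $x\neq x'$ and
$y\neq y'$, respectively. Then all the functions~\eqref{eq:prox} have the
hereditary saddle point property if and only if $f$ is concave in $x$ and
convex in $y$.
\end{corollary}

\end{document}
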